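# An $n^{\Omega(\omega)}$ lower bound for cutting planes in the node variables on random max-clique problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $G$ be a random graph on $n$ nodes whose edge probability $p$ is bounded away from 1, and put $D=\log n/\log(1/p)$. With high probability its clique number $\omega$ is below $2D+2$. We prove that, for every constant $C$ and with high probability, each cutting-plane proof in the node variables that $G$ has no clique of size $k\le CD$ has length at least $n^{\lfloor cD\rfloor}$, where $c>0$ is a constant. Enumeration of all cliques is therefore optimal among such proofs, up to a constant factor in the exponent. The cuts may depend on the graph and have arbitrary coefficients, and branching on node variables is allowed. Edge variables may be used in a strong starting relaxation, but not in the cuts generated afterwards. We also obtain the $n^{\Omega(k)}$ lower bound for general resolution on random $k$-clique formulas near the threshold, for $p\le 1/2$.

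**Keywords:** Integer linear programming; Cutting-plane; Clique; Random graph; Branch-and-cut; Resolution

## 1. Introduction

An exact algorithm for a maximization problem has to certify that no solution is better than the one it returns. A cutting-plane algorithm does so by a sequence of inequalities, each justified by earlier ones (Chvátal, 1973; Cook et al., 1987). The length of the shortest such sequence bounds the work of the algorithm from below, however cleverly its cuts are chosen.

Dijkhuizen and Faigle (1993) tested a cutting-plane algorithm on clique problems, including the classical max-clique problem on random graphs. It failed on very small instances, and they observed that listing all cliques might be just as fast. They offered two explanations: either the problem is inherently unsuited to cutting planes, or the right cuts had not been found. They also doubted that branch-and-bound would help.

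To decide between these explanations one needs a lower bound that holds for typical graphs and allows the cuts to be tailored to the graph. Bounds on the size of a fixed linear program (Braun et al., 2015) do not allow this. Pudlák (1997) and Dash (2005) bound the length of cutting-plane and branch-and-cut proofs, but for specially constructed instances. Hrubeš and Pudlák (2017) and Fleming et al. (2022) treat random formulas with clauses of logarithmic width.

For cliques in random graphs the question is well known even for the weaker system of resolution (see Beyersdorff et al., 2012). Bounds of the form $n^{\Omega(k)}$ were proved for tree-like resolution by Beyersdorff et al. (2013) and for regular resolution by Atserias et al. (2021), who left general resolution open. De Rezende et al. (2023) obtained a corresponding bound for Sherali–Adams proofs with bounded coefficients. The bounds of Beame et al. (2007) and Pang (2021) for general resolution concern much larger $k$. Further results use a binary encoding of the clique, which has no node variables: see Lauria et al. (2017) for resolution, and de Rezende et al. (2026) for cutting planes on dense random graphs.

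We prove a bound with an exponent of the optimal order for cutting planes in the node variables. For edge probability $1/2$, the shortest proof of optimality has length $n^{\Theta(\log n)}$, and so has the shortest proof of any bound within a constant factor of the optimum. This remains true if the proof may freely use all consequences of a relaxation in node and edge variables that contains the triangle, Z-, W-, S- and partition inequalities of Dijkhuizen and Faigle. For this class of algorithms their first explanation is thus asymptotically the right one.

Section 2 describes the model and states the results. Section 3 studies common neighbourhoods in a random graph. Section 4 contains the main step, a removal lemma for families of cliques. The lower bound and its consequences follow in Section 5.

## 2. The clique relaxation and cutting-plane proofs

Let $G=(V,E)$ have $n$ nodes. We use a variable $z_v$ for each node and a variable $x_{uv}$ for each pair of distinct nodes. Let $\mathbb Q(G)$ be the set of all $z\in\mathbb R^V$ for which some $x$ satisfies the following conditions.

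**(Q1)** For each $T\subseteq V$ with $|T|\le\sqrt n$, the restriction of $(z,x)$ to $T$ is a convex combination of node-edge incidence vectors of cliques of $G$ in $T$. The empty set and single nodes count as cliques.

**(Q2)** All partition inequalities hold:
$$\sum_{t\in T}x_{it}-\sum_{\{u,v\}\subseteq T}x_{uv}\le 1\qquad(T\subseteq V,\ i\notin T).$$

**(Q3)** The matrix $X-zz^{\mathsf T}$ is positive semidefinite, where $X_{uv}=x_{uv}$ and $X_{vv}=z_v$.

Condition (Q1) implies every valid inequality on at most $\sqrt n$ nodes, such as the triangle, Z-, W- and S-inequalities. It also implies $z_u+z_v\le1$ for non-adjacent $u,v$. Condition (Q3) makes the relaxation at least as strong as the theta bound of Lovász (1979).

Put $\gamma=10^{-9}$. A *refutation* of a set $\mathcal Z\subseteq\{0,1\}^V$ is a sequence of linear inequalities in $z$, called *lines*, that ends with $0\le-1$. Each line must be of one of two kinds:

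1. It is valid for $\mathbb Q(G)$.
2. There are at most $\max(2,n^\gamma)$ earlier lines, possibly none, such that every $z\in\mathcal Z$ satisfying these *premises* also satisfies the line.

The *length* is the number of lines. A *cutting-plane proof that $G$ has no $k$-clique* is a refutation of $\{z\in\{0,1\}^V:\sum_v z_v\ge k\}$. The second rule is the semantic rule studied by Filmus et al. (2016). It includes addition of inequalities, Chvátal–Gomory rounding and split cuts.

Let $G(n,p)$ be the random graph with independent edges of probability $p=p(n)>0$, and put
$$D=\frac{\log n}{\log(1/p)},\qquad\text{so that}\qquad p^{-t}=n^{t/D}.$$
The expected number of cliques of size $t\ge2D+2$ is at most $(np^{(t-1)/2})^t\le p^{t/2}\le 1/n$. Hence $\omega<2D+2$ with high probability, that is, with probability $1-o(1)$.

**Theorem 1.** *For all constants $C\ge1$ and $p_0<1$ there is $c>0$ with the following property. If $p\le p_0$, then with high probability, for every $k\le CD$, each cutting-plane proof that $G(n,p)$ has no $k$-clique has length at least $n^{\lfloor cD\rfloor}$.*

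For $k>\omega$, enumeration gives a proof of length $n^{\omega+O(1)}$ (see Section 5.3), so the exponent has the right order.

We prove a slightly stronger statement. Fix disjoint *classes* $V_1,\dots,V_k\subseteq V$ of size $N=\lfloor n/k\rfloor$ before the graph is drawn. A *transversal* is a set consisting of one node from each class.

**Theorem 2.** *For every constant $C\ge 1$ there is $c>0$ with the following property. If $p\le1/2$ and $D\le k\le CD$, then with high probability each refutation of the set of incidence vectors of transversals has length at least $n^{\lfloor cD\rfloor}$.*

The relaxation $\mathbb Q(G)$ enters the proof only through the following fact.

**Proposition 1.** *Let $D\ge10$. With high probability $G=G(n,p)$ has the following property. Let $U$ be a clique, and let $z\ge0$ satisfy $\sum_v z_v\le n^{0.1}$. Suppose that $z_v=1$ on $U$, that $z_v\le q:=n^{-0.9}$ outside $U$, and that every $v\notin U$ with $z_v>0$ is adjacent to all of $U$. Then $z\in\mathbb Q(G)$.*

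**Proof.** Let $A$ be the adjacency matrix and $J$ the all-ones matrix. A symmetric matrix with independent, centred entries in $[-1,1]$ on and above the diagonal has norm $O(\sqrt n)$ with high probability (Vershynin, 2018, Corollary 4.4.8). We may therefore assume
$$q\,\|A/p-J\|\le1/2. \tag{2.1}$$
Put $x_{uv}=z_uz_v$ if $u$ or $v$ is in $U$, and $x_{uv}=z_uz_vA_{uv}/p$ otherwise.

For (Q1), extend $U\cap T$ by a random subset of $T\setminus U$. Choose the pair $\{u,v\}$ with probability $x_{uv}$, and choose the single node $u$ with probability
$$z_u-\sum_{v\in T\setminus (U\cup\{u\})}x_{uv}\ \ge\ z_u(1-q\sqrt n/p)\ \ge\ 0.$$
These probabilities add up to at most $q\sqrt n\le1$. With the remaining probability choose the empty set. The resulting random clique has the required expectation.

The matrix $X-zz^{\mathsf T}$ vanishes in the rows and columns of $U$. Elsewhere it equals $\operatorname{diag}(z)+\operatorname{diag}(z)(A/p-J)\operatorname{diag}(z)$. So (Q3) follows from (2.1).

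If $i\notin U$, the left side of (Q2) is at most $qn^{0.1}/p\le1$. If $i\in U$, put $h=|T\cap U|$ and $\tau=\sum_{v\in T\setminus U}z_v$. By (2.1) the left side is at most
$$h-\binom h2+(1-h)\tau-\tfrac12(\tau^2-\tau/2).$$
For $h=0$ this is $\frac54\tau-\frac12\tau^2<1$. For $h\ge1$ we can instead use $x\ge 0$ to omit the last term, and the rest is at most 1. □

## 3. Common neighbourhoods in a random graph

Until Theorem 2 is proved we work in its setting. We may assume $D\ge D_0$ for a large constant $D_0=D_0(C)$, since the theorem is trivial when $cD<1$. Note that $D\le\log_2n$ and $N=n^{1-o(1)}$. Throughout, $n$ is large, and all $o(1)$ terms are uniform in the sets and measures considered.

Two disjoint node sets are *joined* if all pairs between them are edges. With high probability, for all $i$ and all $T\subseteq V\setminus V_i$ with $|T|\le D/10$,
$$|\{v\in V_i: v\text{ is joined to }T\}|=(1\pm n^{-1/3})\,p^{|T|}N. \tag{3.1}$$
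Indeed, the mean is at least $n^{0.9-o(1)}$, so by the Chernoff bound each of these $n^{O(\log n)}$ statements fails with probability at most $\exp(-n^{0.2})$. We fix a graph that satisfies (3.1) and the conclusion of Proposition 1. All measures below may depend on this graph.

Call a pair $(V',W)$ of disjoint node sets *regular* if $|W|\ge\sqrt n$ and every $T\subseteq V'$ with $|T|\le D/20$ is joined to a fraction $(1\pm n^{-1/4})p^{|T|}$ of the nodes of $W$.

For a nonnegative measure $\pi$ on node sets, write $|\pi|$ for its total mass and
$$\pi\langle A\rangle=\sum_{F\supseteq A}\pi(F).$$
We call $\pi$ *$\rho$-spread* if $\pi\langle A\rangle\le\rho^{|A|}$ for all $A$ (cf. Alweiss et al., 2021). The case $A=\emptyset$ says that $|\pi|\le1$. Put $\Lambda(F,Y)=p^{-|F||Y|}$ if $F$ and $Y$ are joined, and $\Lambda(F,Y)=0$ otherwise.

The first lemma says that a weakly spread set and a very well spread set are joined about as often as one would expect. Expansions in edge characters of the kind used in its proof appear in Barak et al. (2019) and de Rezende et al. (2023).

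**Lemma 1.** *Fix $0<\eta\le1$ and put $\delta=\eta^3/10^4$. Let $(V',W)$ be regular. Let $\pi$ be an $n^{-\eta}$-spread measure on subsets of $V'$, and let $\nu$ be an $(n^\delta/|W|)$-spread measure on subsets of $W$. Suppose that all these subsets have at most $M=\lfloor\delta D\rfloor$ nodes. Then*
$$\Big|\sum_{F,Y}\pi(F)\nu(Y)\big(\Lambda(F,Y)-1\big)\Big|\le n^{-\eta/50}.$$

**Proof.** We treat each of the at most $(M+1)^2$ pairs of cardinalities separately. Write the sets as sorted tuples $f=(f_i)_{i\in I}$ and $y=(y_j)_{j\in J}$. Let $\chi(v,v')$ be $1-p$ on edges and $-p$ on non-edges. Then
$$\Lambda(f,y)-1=\sum_{\emptyset\ne H\subseteq I\times J}p^{-|H|}\chi_H(f,y),\qquad \chi_H(f,y)=\prod_{(i,j)\in H}\chi(f_i,y_j). \tag{3.2}$$

*Step 1: a parameter of $H$.* View $H$ as a bipartite graph. For an integer $v\ge1$, let $b(v)$ be the minimum, over $S\subseteq I$ with $|S|<v$, of the number of $j\in J$ that have a neighbour outside $S$. Choose $u$ to maximize
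$$\psi(v)=v\,b(v)\min\{v,b(v)\},$$
and put $b=b(u)$ and $\mu=\min\{u,b\}$. Then $1\le u,b\le M$ and $\psi(u)\le\mu^2M$. We claim that
$$\sum_{t\ge0}2^tb(2^t)\le8\mu M. \tag{3.3}$$
The terms with $v=2^t\le\mu$ add up to at most $2\mu M$. For $\mu<v\le M$, the bound $\psi(v)\le\mu^2M$ gives $vb(v)\le\max\{\mu^2M/v,\ \mu\sqrt{vM}\}$. The two geometric series contribute at most $2\mu M$ and $4\mu M$. The terms with $v>M$ vanish, and (3.3) follows.

Let $S_t$ attain $b(2^t)$ when $2^t\le M$, and let $S_t=I$ otherwise. The number of possible sequences $(S_t)$ is at most $\prod_{2^t\le M}(eM/2^t)^{2^t}\le2^{7M}$. Let $t_j$ be the least $t$ for which $S_t$ contains all neighbours of $j$. Then
$$|H|\le\sum_j(2^{t_j}-1)\le\sum_t2^tb(2^t)\le8\mu M.$$
Given $(S_t)$, we can describe $H$ by writing, for each $j$, the number $t_j$ in unary and the neighbourhood of $j$ as a subset of $S_{t_j}$. This takes at most $M+16\mu M$ bits. So at most $2^{24\mu M}$ graphs $H$ have parameter $\mu$, and over these graphs
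$$\sum_H p^{-|H|}\le n^{32\delta\mu}. \tag{3.4}$$

*Step 2: a moment bound.* Fix $H$ and put $\theta=\eta/10$. Let $S$ attain $b(\lceil\theta u\rceil)$, so that $|S|<\theta u$. Let $H'$ arise from $H$ by deleting the edges at $S$. The maximality of $\psi(u)$ gives
$$b(\lceil\theta u\rceil)\le b/\theta^2\qquad\text{and}\qquad b(4u)\le b/2.$$
Thus $H'$ meets at most $b/\theta^2$ indices of $J$, and at most $b/2$ indices of $J$ have degree $4u$ or more in $H$.

For each value $a$ of $f_S$, put
$$Z_a(y)=\sum_{f:\,f_S=a}\pi(f)\chi_{H'}(f,y),\qquad \pi_a=\sum_{f:\,f_S=a}\pi(f).$$
Let $\ell=2\lceil b/u\rceil$. Then $\mu/4\le b/\ell\le\mu/2$ and $u\ell\le4M$. We show that, for $y$ uniform in $W^J$,
$$\mathbb E\,Z_a^\ell\le\pi_a^\ell\,n^{-b/8}+n^{-\eta u\ell/5}. \tag{3.5}$$

Expand the power as a sum over $f^1,\dots,f^\ell$. The expectation of each product of characters splits into one factor for each $j$, of absolute value at most 1. Call a pair $(h,i)$ with $1\le h\le\ell$ and $i\in I\setminus S$ a *slot*; it holds the node $f^h_i$. A slot is a *repeat* if its node occurs in a slot with smaller $h$. It is *unique* if its node occurs in no other slot.

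First consider the terms with at least $r=\lfloor u\ell/4\rfloor+1$ repeats. There are at most $(M\ell)^{2r}$ ways to choose $r$ repeats and an earlier occurrence of each. For each choice, sum over $f^\ell,\dots,f^1$ in this order. Spreadness bounds the total weight by $n^{-\eta r}$. These terms therefore contribute at most $(M\ell)^{2r}n^{-\eta r}\le n^{-\eta u\ell/5}$.

In every other term at most $u\ell/2$ slots are not unique. Hence at most $u/2$ indices $i\notin S$ have no unique slot. Together with $S$ these are fewer than $u$ indices. So at least $b$ indices $j$ have a neighbour with a unique slot, and at least $b/2$ of them have degree below $4u$.

The factor of such a $j$ has the form $\mathbb E_{y_j}\prod_v\chi(v,y_j)^{r_v}$. It involves at most $4u\ell\le D/20$ distinct nodes $v$, and some exponent $r_v$ equals 1. Write $\chi(v,\cdot)^{r_v}=\alpha_v+\alpha'_v\mathbf 1[\,\cdot\text{ is adjacent to }v]$, where $|\alpha_v|\le p$ and $|\alpha'_v|\le1$. By regularity, the factor differs from $\prod_v(\alpha_v+\alpha'_vp)=0$ by at most
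$$n^{-1/4}\prod_v(|\alpha_v|+|\alpha'_v|p)\le n^{-1/4}.$$
This proves (3.5).

*Step 3: summation.* The function $Z_a$ depends on at most $b/\theta^2$ coordinates. On these, $\nu$ has density at most $n^{\delta b/\theta^2}$ relative to the uniform distribution. Hölder's inequality and (3.5) give
$$\sum_y\nu(y)|Z_a(y)|\le n^{50\delta\mu/\eta^2}\big(\pi_an^{-\mu/32}+n^{-\eta u/5}\big).$$
There are at most $n^{\theta u}$ values $a$. The characters of the edges at $S$ depend only on $a$ and $y$ and are bounded by 1. Hence
$$\Big|\sum_{f,y}\pi(f)\nu(y)\chi_H(f,y)\Big|\le2n^{50\delta\mu/\eta^2-\eta\mu/32}.$$
By (3.4), the graphs with parameter $\mu$ contribute at most $2n^{-0.023\eta\mu}$ in total. Summing over $\mu\ge1$ and over the cardinalities proves the lemma. □

We next show that both measures stay spread when we condition on being joined, once a little mass is discarded. From now on put
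$$\delta(\eta)=\eta^3/10^6,\qquad\Gamma=(\log_2n)^3.$$

**Lemma 2.** *Fix $0<\eta\le1$ and let $(V',W)$ be regular. Let $\pi$ be $\rho$-spread on subsets of $V'$, with $\rho\le n^{-\eta}$. Let $\nu$ be $q$-spread on subsets of $W$, with $q\le n^{\delta(\eta)}/|W|$. Suppose that all these subsets have at most $M=\lfloor\delta(\eta)D\rfloor$ nodes. Then there is a function $\lambda$ with $0\le\lambda\le\Lambda$ such that*

*(i) for each $Y$, the measure $\pi(\cdot)\lambda(\cdot,Y)$ is $\Gamma\rho p^{-|Y|}$-spread;*

*(ii) for each $F$, the measure $\nu(\cdot)\lambda(F,\cdot)$ is $\Gamma qp^{-|F|}$-spread;*

*(iii) $\sum_{F,Y}\pi(F)\nu(Y)\lambda(F,Y)\ge|\pi||\nu|-o(1)$.*

**Proof.** We use Lemma 1 with $\eta/2$ in place of $\eta$. It then applies even if $\rho$, $q$ and $M$ are doubled. Give the pair $(F,Y)$ the mass $\pi(F)\nu(Y)\Lambda(F,Y)$. The total mass is $|\pi||\nu|+o(1)$.

Let $\sigma_h$ be the image of $\pi\times\pi$, restricted to $|F\cap F'|=h$, under the map $(F,F')\mapsto F\cup F'$. For every set $B$,
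$$\sigma_h\langle B\rangle\le\sum_{B_1\subseteq B}\ \sum_{F:\,F\cap B=B_1}\pi(F)\,M^h\rho^{h+|B\setminus B_1|}\le(M\rho)^h(2\rho)^{|B|}.$$
Thus $\sigma_h/(M\rho)^h$ is $2\rho$-spread.

Put $\pi_Y=\pi(\cdot)\Lambda(\cdot,Y)$ and $\rho_w=\rho p^{-w}$, and note that $M\rho_w=o(1)$ for $w\le M$. If $|Y|=w$ and $|F\cap F'|=h$, then $\Lambda(F,Y)\Lambda(F',Y)=p^{-hw}\Lambda(F\cup F',Y)$. So Lemma 1 gives, for $i\ge1$,
$$\sum_{|Y|=w}\nu(Y)\sum_{|A|=i}\pi_Y\langle A\rangle^2\le2\sum_{h\ge i}\binom hi(M\rho_w)^h\le4(2M\rho_w)^i.$$
Discard $(F,Y)$ if $F$ contains a nonempty set $A$ with $\pi_Y\langle A\rangle>(\Gamma\rho_{|Y|})^{|A|}$. The mass discarded is at most
$$\sum_{w\le M}\sum_{i\ge1}4(2M/\Gamma)^i=o(1).$$
Do the same with the roles of $\pi$ and $\nu$ exchanged. The same estimate holds, because $Mqp^{-M}=o(1)$.

Finally put $\alpha_F=\sum_Y\nu(Y)\Lambda(F,Y)$ and $\alpha'_Y=|\pi_Y|$. Let $\lambda=0$ on discarded pairs and $\lambda=\Lambda/\max\{1,\alpha_F,\alpha'_Y\}$ on the others. Then (i) and (ii) hold. The division loses mass at most
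$$\sum_F\pi(F)(\alpha_F-1)_++\sum_Y\nu(Y)(\alpha'_Y-1)_+.$$
The first sum is $o(1)$ by Lemma 1, applied to the restriction of $\pi$ to $\{\alpha_F>1\}$. The second is treated in the same way. □

## 4. A removal lemma for families of cliques

We fix the constants
$$\beta=10^{-8},\quad g=\lceil8C/\beta\rceil,\quad\eta_0=\frac1{2g},\quad\varepsilon_0=\frac{\delta(\eta_0)}{10},\quad\eta_1=\frac{\varepsilon_0}{16g},\quad\varepsilon_1=\frac{\delta(\eta_1)}{10},\quad t_0=\lceil1/\varepsilon_1\rceil,$$
and the parameters
$$\Delta=\varepsilon_1^2D,\qquad d=\Big\lfloor\frac{\Delta}{10g}\Big\rfloor,\qquad s=2gd,\qquad w_0=\lfloor\varepsilon_1D\rfloor,\qquad q_i=n^{-1+i\beta}.$$
Divide the $k$ classes as evenly as possible into $g$ *groups*. If $D_0$ is large enough, then $d\ge1$, $\Delta\ge2t_0+4$, and the number $m$ of classes in any group satisfies
$$\eta_0D\le m\le\beta D/4\le t_0w_0.$$

In this section we fix one group. A *partial clique* is a clique within the group that has at most one node in each class. Let $\mathcal X$ be the family of partial cliques with $m$ nodes. A *context* is a set of at most $s$ nodes outside the group.

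Put $\xi_u=N^up^{\binom u2}$. Take a partial clique $U$ with $u$ nodes, $b$ further classes of the group, and a context $A$. By repeated use of (3.1), the number of ways to extend $U$ to these classes by nodes joined to $A$ is
$$(1+o(1))\,p^{b|A|}\,\xi_{u+b}/\xi_u. \tag{4.1}$$
In particular $|\mathcal X|=(1+o(1))\xi_m$. A probability measure $\nu$ on the members of $\mathcal X$ that contain $U$ is *$\varepsilon$-even over $U$* if
$$\nu\langle U\cup B\rangle\le n^{\varepsilon|B|}\,\xi_u/\xi_{u+|B|}\qquad\text{for all $B$ disjoint from $U$.}$$

A node is joined to a member of $\mathcal X$ with probability about $p^m$. We shall have to handle distributions of contexts that are only slightly better than $p^m$-spread. Lemma 2 cannot do this in one step, so we expose the clique in short blocks. The decomposition used for this is a variant of the density-restoring partition of Göös et al. (2020).

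**Lemma 3.** *Let $0\le t\le t_0$, and let $U$ be a partial clique with $u\ge m-tw_0$ nodes. Let $\nu$ be a probability measure on the members of $\mathcal X$ containing $U$, and let $\pi$ be a $\rho$-spread measure on contexts. Suppose that*
$$\max_Y\nu(Y)\le n^{\Delta-t-1}\xi_u/\xi_m,\qquad\rho\le p^{m-u}\Gamma^{-t}n^{-\eta_1}, \tag{4.2}$$
*and that one of the following holds:*

*(a) $\nu$ is $\varepsilon_1$-even over $U$;*

*(b) $\nu$ is $2\varepsilon_0$-even over $U$, and $\rho\le n^{-\eta_0}$.*

*Put $q_*=n^{-1+\beta/2}$. Then there are $tq_*$-spread measures $\kappa_F$, one for each context $F$, such that*
$$\sum_F\pi(F)|\kappa_F|\ge|\pi|-o(1),$$
*and $\kappa_F$ is supported on sets $Y\setminus U$ that are joined to $F$ and have $\nu(Y)>0$.*

**Proof.** We use induction on $t$. If $u=m$, let $\kappa_F$ be the unit mass on $\emptyset$. Otherwise $t\ge1$, and we put $w=\min\{w_0,m-u\}$.

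We cut $\nu$ into pieces. Start with $\sigma=\nu$. While $|\sigma|\ge2/n$, choose a set $B$ disjoint from $U$, of largest possible size $b\ge w$, such that
$$\sigma\langle U\cup B\rangle\ge\tfrac12|\sigma|\,n^{\varepsilon_1(b-w)}\,\xi_u/\xi_{u+b}. \tag{4.3}$$
Some set of size $w$ qualifies, by (4.1) and averaging. Remove from $\sigma$ its restriction to the cliques containing $B$. Let $\bar\nu(B)$ be the mass of this piece, and let $\nu_B$ be the piece normalized to mass 1. At the end, $|\bar\nu|\ge1-2/n$.

By the maximality of $b$, the measure $\nu_B$ is $\varepsilon_1$-even over $U\cup B$. By (4.2) and (4.3),
$$\max_Y\nu_B(Y)\le n^{\Delta-t-\varepsilon_1(b-w)}\,\xi_{u+b}/\xi_m. \tag{4.4}$$
The support of $\nu_B$ has at most $2\xi_m/\xi_{u+b}$ members. Hence $\varepsilon_1(b-w)\le\Delta$, and so $b\le2\varepsilon_1D$.

Let $W$ consist of the nodes joined to $U$ in those classes of the group that $U$ misses, and let $V'$ be the set of nodes outside the group. By (3.1), the pair $(V',W)$ is regular and $|W|\le2mNp^u$. Let $\varepsilon=\varepsilon_1$ in case (a) and $\varepsilon=2\varepsilon_0$ in case (b). We have $\bar\nu\langle B'\rangle\le\nu\langle U\cup B'\rangle$ for all $B'\subseteq W$, and the blocks have at most $2\varepsilon_1D$ nodes. So $\bar\nu$ is $q$-spread, where
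$$q=\frac{n^{\varepsilon+\varepsilon_1}}{Np^u}\le\frac{n^{\varepsilon+2\varepsilon_1}}{|W|}.$$
Thus Lemma 2 applies to $\pi$ and $\bar\nu$, with $\eta=\eta_1$ in case (a) and $\eta=\eta_0$ in case (b). Let $\lambda$ be the resulting function.

Each measure $\bar\nu(\cdot)\lambda(F,\cdot)$ is $q_*$-spread, because
$$\Gamma qp^{-s}\le n^{-1+\beta/4+4\varepsilon_0+o(1)}\le q_*.$$
Each measure $\pi_B=\pi(\cdot)\lambda(\cdot,B)$ is $\Gamma\rho p^{-|B|}$-spread. Together with (4.4), this shows that $U\cup B$, $\nu_B$ and $\pi_B$ satisfy the hypotheses of case (a) for $t-1$. Let $\kappa_{F,B}$ be the measures given by induction.

Define $\kappa_F$ by placing the mass $\bar\nu(B)\lambda(F,B)\kappa_{F,B}(B')$ on $B\cup B'$, for all $B$ and $B'$. It has the required support. Splitting a set $R$ according to $R_1=R\cap B$ gives
$$\kappa_F\langle R\rangle\le\sum_{R_1\subseteq R}q_*^{|R_1|}\big((t-1)q_*\big)^{|R\setminus R_1|}=(tq_*)^{|R|}.$$
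Finally, by induction and Lemma 2(iii),
$$\sum_F\pi(F)|\kappa_F|\ge\sum_B\bar\nu(B)|\pi_B|-o(1)\ge|\pi|-o(1).$$
The depth of the induction is bounded by the constant $t_0$, so the errors remain $o(1)$. □

A probability measure on cliques is *$q$-spread around $U$* if its members $Y$ contain $U$ and the distribution of $Y\setminus U$ is $q$-spread.

Let $\mathcal K\subseteq\mathcal X$ and $\varphi:\mathcal X\to\mathbb R$. Call $Y\in\mathcal K$ *replaceable* if for every context $F$ joined to $Y$ there is a set $U\subseteq Y$ with $|U|\le d$ such that the family
$$\{Y'\in\mathcal K:\ Y'\text{ is joined to }F,\ \varphi(Y')\ge\varphi(Y)\}$$
carries a probability measure that is $q_1$-spread around $U$. Informally, in any context all but $d$ nodes of $Y$ can be forgotten without lowering $\varphi$.

**Lemma 4.** *For every $\mathcal K$ and $\varphi$, fewer than $n^{-\varepsilon_0d/4}\xi_m$ members of $\mathcal K$ are not replaceable.*

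**Proof.** Suppose that the family $\mathcal E$ of these members has size at least $n^{-\varepsilon_0d/4}\xi_m$. For each $Y\in\mathcal E$ choose a context $F_Y$, joined to $Y$, for which the condition fails. Put $\rho=p^mn^{-2\eta_1}$ and
$$\mathcal E(U,A)=\{Y\in\mathcal E:\ U\subseteq Y,\ A\subseteq F_Y\}.$$
Choose $(U,A)$ to maximize
$$\Phi(U,A)=|\mathcal E(U,A)|\;\xi_{|U|}\,n^{-\varepsilon_0|U|}\,\rho^{-|A|},$$
and write $\mathcal E^*=\mathcal E(U,A)$ and $u=|U|$. Then $\Phi(U,A)\ge\Phi(\emptyset,\emptyset)=|\mathcal E|$.

All members of $\mathcal E^*$ are joined to $A$, so (4.1) gives $|\mathcal E^*|\le2p^{(m-u)|A|}\xi_m/\xi_u$. The factor $p^{m|A|}$ cancels against $\rho^{-|A|}$, and we obtain
$$n^{-\varepsilon_0d/4}\le2\,n^{-\varepsilon_0u+us/D+2\eta_1s}.$$
Since $s/D\le\varepsilon_0/4$ and $2\eta_1s=\varepsilon_0d/4$, it follows that $u\le\frac23d+o(1)$. Hence $u\le d$. From $\Phi(U,A)\ge|\mathcal E|$ and $\rho\ge1/n$ we also get
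$$|\mathcal E^*|\ge n^{-2s}\,\xi_m/\xi_u. \tag{4.5}$$

Let $Y$ be uniform in $\mathcal E^*$. By the maximality of $\Phi$, the distribution of $Y$ is $\varepsilon_0$-even over $U$, and the distribution of $F_Y\setminus A$ is $\rho$-spread.

Take a median of $\varphi$ on $\mathcal E^*$. Let $\mathcal E^+$ and $\mathcal E^-$ consist of the members whose value is at least and at most this median, respectively. Each contains at least half of $\mathcal E^*$. Let $\nu$ be uniform on $\mathcal E^+$, so that $\nu$ is $2\varepsilon_0$-even over $U$. Let $\pi$ place the mass $1/|\mathcal E^*|$ on $F_Y\setminus A$ for each $Y\in\mathcal E^-$. Then $\pi$ is $\rho$-spread and $|\pi|\ge1/2$.

Condition (4.2) holds with $t=t_0$, by (4.5) and because $2s+1\le\Delta-t_0-1$. Also $\rho\le p^m\le n^{-\eta_0}$. So Lemma 3(b) applies, and it yields some $Y\in\mathcal E^-$ with $|\kappa_{F_Y\setminus A}|\ge1/2$. Normalize this measure and add $U$ to its members. As $2t_0q_*\le q_1$, we obtain a probability measure on $\mathcal E^+$ that is $q_1$-spread around $U$.

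Let $Y'$ be in its support. Then $\varphi(Y')\ge\varphi(Y)$. The set $Y'\setminus U$ is joined to $F_Y\setminus A$ by construction, and to $A$ because $Y'\in\mathcal E^*$. The set $U\subseteq Y$ is joined to $F_Y$ as well. So $Y'$ is joined to $F_Y$, which contradicts the choice of $F_Y$. □

## 5. The lower bound

We remove a few exceptional cliques for each line and then walk backwards through the refutation. This plan comes from bottleneck counting (Haken and Cook, 1999) and from the two-party lifting theorem of Garg et al. (2020). Here the $g$ groups take the place of the two parties.

### 5.1. Robustly violated lines

Suppose that the transversals have a refutation of length at most $\frac14n^{\varepsilon_0d/4}$. Let $\mathcal X_j$ be the family $\mathcal X$ of the $j$-th group. A tuple $(Y_1,\dots,Y_g)\in\prod_j\mathcal X_j$ defines a transversal, and on such transversals line $t$ reads
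$$\varphi^t_1(Y_1)+\dots+\varphi^t_g(Y_g)\le a^t.$$
Put $\mathcal K^0_j=\mathcal X_j$. Let $\mathcal K^t_j$ consist of the members of $\mathcal K_j^{t-1}$ that are replaceable with respect to $\mathcal K_j^{t-1}$ and $\varphi_j^t$. By Lemma 4, $|\mathcal K^t_j|\ge\xi_m/2$ for all $t$, where $m$ is the number of classes in group $j$.

Call line $t$ *robustly violated* if there are sets $U_j$ and probability measures $\nu_j$ on $\mathcal K_j^{t-1}$, for $j=1,\dots,g$, such that

- **(V1)** $|U_j|\le d$, and $\nu_j$ is $q_2$-spread around $U_j$;
- **(V2)** every member of $\operatorname{supp}\nu_j$ is joined to $U_i$ for all $i\ne j$;
- **(V3)** every tuple in $\prod_j\operatorname{supp}\nu_j$ violates line $t$.

The last line is robustly violated. Take $U_j=\emptyset$ and let $\nu_j$ be uniform. By (4.1), each nonempty $B$ has $\nu_j\langle B\rangle\le(4p^{-m}/N)^{|B|}\le q_2^{|B|}$.

A line that is valid for $\mathbb Q(G)$ is not robustly violated. Otherwise, let $z$ be the mean incidence vector of a tuple drawn from $\prod_j\nu_j$. By (V3), $z$ violates the line. By (V1) and (V2), Proposition 1 applies with $U=\bigcup_jU_j$ and gives $z\in\mathbb Q(G)$.

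**Lemma 5.** *If a line obtained by the second rule is robustly violated, then so is one of its premises.*

**Proof.** Let $U_j$ and $\nu_j$ be as in the definition. By (V3) the line has $r\ge1$ premises, and one of them, say line $t$, is violated with probability at least $1/r$ under $\prod_j\nu_j$.

Let $\tau_j$ be the largest number such that $\nu_j(\varphi_j^t\ge\tau_j)\ge1/(2gr)$. Then $\sum_j\tau_j>a^t$. Otherwise a violation would require $\varphi^t_j>\tau_j$ for some $j$, which has probability below $1/(2r)$.

Replace $\nu_j$ by its conditional distribution given $\varphi^t_j\ge\tau_j$. Now every tuple from the supports violates line $t$. As $2gr\le n^\beta$, the new measure $\nu_j$ is $q_3$-spread around $U_j$. Its support lies in $\mathcal K_j^t$, because line $t$ precedes the given line.

We shall use the following statement twice.

> $(*)$ Let $\nu$ be a $q_i$-spread probability measure on partial cliques of one group, where $i\le3$. Let $Z$ be a random context with a $q_4$-spread distribution. Then with probability $1-o(1)$ the members of $\operatorname{supp}\nu$ that are joined to $Z$ carry a $q_{i+1}$-spread probability measure.

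To see this, apply Lemma 2 with $\eta=1/2$, taking for $W$ all nodes of the group. The measure $\nu(\cdot)\lambda(Z,\cdot)$ has mass at most 1 and expected mass $1-o(1)$. So its mass is at least $1/2$ with probability $1-o(1)$. We normalize it and note that $2\Gamma p^{-s}\le n^\beta$.

Now perform the following random experiment, for $j=1,\dots,g$ in turn. Round $j$ produces a set $Z_j$ of at most $d$ nodes of group $j$. Write $Z_{<j}$ and $Z_{>j}$ for the unions over the earlier and the later rounds.

1. Choose a probability measure, $q_4$-spread around $U_j$, on the members of $\operatorname{supp}\nu_j$ that are joined to $Z_{<j}$. Draw $Y_j$ from it. If there is no such measure, the experiment fails, and $Z_j,\dots,Z_g$ are taken to be empty.
2. The clique $Y_j\in\mathcal K_j^t$ is replaceable, and it is joined to the context $F_j=Z_{<j}\cup\bigcup_{i\ne j}U_i$. So there are $U'_j\subseteq Y_j$ with $|U_j'|\le d$ and a probability measure $\nu'_j$ on $\mathcal K_j^{t-1}$, $q_1$-spread around $U'_j$, whose members $Y'$ are joined to $F_j$ and satisfy $\varphi_j^t(Y')\ge\varphi_j^t(Y_j)$.
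3. Put $Z_j=U'_j\setminus U_j$.

Given the earlier rounds, $Z_j$ is a subset of a random set with a $q_4$-spread distribution. The groups are disjoint, so $Z_{<j}$ has a $q_4$-spread distribution. So does $Z_{>j}$, conditionally on the first $j$ rounds.

By (V2), $U_j$ is always joined to $Z_{<j}$. Hence $(*)$, applied to the distribution of $Y\setminus U_j$ under $\nu_j$, shows that round $j$ fails with probability $o(1)$.

Similarly, $U'_j\subseteq U_j\cup Z_j$ is joined to every later $Y_i$, and hence to $Z_{>j}$. Condition on the first $j$ rounds and apply $(*)$ to the distribution of $Y'\setminus U'_j$ under $\nu_j'$. With probability $1-o(1)$ we obtain a probability measure $\nu''_j$, $q_2$-spread around $U_j'$, on members of $\operatorname{supp}\nu_j'$ that are joined to $Z_{>j}$.

Since $g$ is constant, some outcome of the experiment provides all the measures $\nu''_j$. We check that $U'_j$ and $\nu''_j$ satisfy the three conditions for line $t$. Condition (V1) is clear. Condition (V2) holds because $U'_i\subseteq U_i\cup Z_i\subseteq F_j\cup Z_{>j}$ for $i\ne j$. Condition (V3) holds because
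$$\sum_j\varphi^t_j(Y'_j)\ge\sum_j\varphi^t_j(Y_j)>a^t\qquad\text{whenever }Y_j'\in\operatorname{supp}\nu''_j\text{ for all }j.\qquad□$$

### 5.2. Proofs of the theorems

**Proof of Theorem 2.** Consider the first robustly violated line of the supposed refutation. It is not valid for $\mathbb Q(G)$, and by Lemma 5 it cannot come from the second rule. This is a contradiction. Every refutation therefore has more than $\frac14n^{\varepsilon_0d/4}$ lines, and $d\ge\varepsilon_1^2D/(20g)$. □

**Proof of Theorem 1.** Put $p'=\min\{p,1/2\}$ and $D'=\log n/\log(1/p')$. Then $D'\le D\le C'D'$ for a constant $C'=C'(p_0)$. We may assume $D'\ge1$.

Couple the random graphs so that $G'=G(n,p')$ is a subgraph of $G=G(n,p)$. Then $\mathbb Q(G')\subseteq\mathbb Q(G)$, so a refutation for $G$ is also one for $G'$. Fix $k^*=\lceil CD\rceil$ classes. For $k\le CD$, every transversal of these classes satisfies $\sum_v z_v\ge k$. A proof that $G$ has no $k$-clique is therefore a refutation of the transversals for $G'$. Since $D'\le k^*\le(CC'+1)D'$, Theorem 2 applies. □

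### 5.3. Branch-and-cut

Consider an algorithm that starts from $\mathbb Q(G)\cap\{\sum_v z_v\ge k\}$ and branches by fixing node variables to 0 or 1. The relaxation $R$ of a subproblem includes its fixings and the cuts generated there or at its ancestors. A *cut* is any inequality in $z$ that is valid for each of $R\cap P_1,\dots,R\cap P_r$, where $r\le\max(2,n^\gamma)$ and the polyhedra $P_h$ cover $\{0,1\}^V$. Gomory, split and lift-and-project cuts are of this form. The algorithm stops when all leaves are infeasible.

**Corollary 1.** *Under the assumptions of Theorem 1, with high probability every such run with $k\le CD$ generates at least $n^{\lfloor cD\rfloor-3}$ cuts and subproblems in total.*

**Proof.** We turn the run into a cutting-plane proof. At a given subproblem let $\phi(z)$ be the affine function that counts the violated fixings. Record a local inequality $a^{\mathsf T}z\le a_0$ as $a^{\mathsf T}z\le a_0+L\phi(z)$, with $L$ so large that all $(0,1)$-vectors with $\phi(z)\ge1$ satisfy it. Local inferences then become instances of the second rule. Also, the records of $0\le-1$ at two children imply the record of $0\le-1$ at their parent.

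It remains to derive a cut $a^{\mathsf T}z\le a_0$; infeasibility is the special case $0\le-1$. We count $\sum_v z_v\ge k$ among the earlier cuts. Choose $\zeta>0$ below every positive value of $a^{\mathsf T}z-a_0$ on $\{0,1\}^V$. Let $P'_h$ be the part of $P_h$ that obeys the fixings and has $a^{\mathsf T}z\ge a_0+\zeta$.

The points of $P_h'$ that satisfy the earlier cuts form a polyhedron disjoint from the compact convex set $\mathbb Q(G)$. So a single inequality valid for $\mathbb Q(G)$ excludes them all. By the theorems of Helly and Farkas, some nonnegative combination of this inequality and at most $n+1$ earlier cuts has no solution in $P'_h$. This combination takes $O(n)$ lines, and the $r$ combinations together imply the cut. Each cut or subproblem thus costs $O(n^2)$ lines. □

If $k>\omega$, we may branch on the variables in a fixed order and stop as soon as the nodes fixed to 1 do not form a clique, or all variables are fixed. This creates $n^{\omega+O(1)}$ subproblems. The translation above then gives the upper bound stated after Theorem 1.

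### 5.4. Resolution

The *$k$-clique formula* for the classes $V_1,\dots,V_k$ has the clause $\bigvee_{v\in V_i}z_v$ for each class. It also has the clause $\neg z_u\vee\neg z_v$ for any two distinct nodes that are non-adjacent or lie in the same class.

**Corollary 2.** *For every constant $\tau>1$ there is $c>0$ with the following property. If $k\ge2$ and $p=n^{-2\tau/(k-1)}\le1/2$, then with high probability every resolution refutation of the $k$-clique formula of $G(n,p)$ has length at least $n^{\lfloor ck\rfloor}$.*

**Proof.** Write the clauses as linear inequalities. Each initial clause is valid for $\mathbb Q(G)$ or holds for all transversals, and each resolvent follows from two premises. Here $D=(k-1)/(2\tau)$, so $D\le k\le4\tau D$ and Theorem 2 applies. □

The same bound holds for the usual encoding with variables $z_{i,v}$, meaning that $v$ is the $i$-th node of the clique. Setting $z_{i,v}=0$ for $v\notin V_i$ reduces it to the formula above.

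## 6. Discussion

On random max-clique problems, no choice of cuts of the kind considered here improves on enumeration by more than a constant factor in the exponent. The obstacle is not the difficulty of separation: a short certificate does not exist, even if finding the cuts costs nothing. The only properties of the graph that we used are the neighbourhood counts (3.1) and the eigenvalue bound (2.1).

The result has three limitations. First, the constant $c$ is extremely small, so the theorems say nothing about the graphs with 15 or 25 nodes tested by Dijkhuizen and Faigle.

Second, $c$ decreases with $C$. For $p=1/2$ we have not shown that $n^{\Omega(\log n)}$ lines are needed to exclude cliques as large as $n^{0.01}$.

Third, edge variables occur only in the starting relaxation. A cut in the edge variables is quadratic in $z$, whereas Lemma 5 relies on each line being a sum of separate contributions of the groups. Whether repeated Gomory cuts in the full edge space can do substantially better than enumeration remains open.
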